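\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\fmed}{\widehat{f}_{med}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Exact Limits of Robust Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust kernel density estimator (RKDE) of Kim and Scott uses $M$-estimation in a reproducing kernel Hilbert space to estimate a nominal density $f_0$ from contaminated data. We determine how far this approach can succeed as the bandwidth tends to zero, over all robust losses, including losses chosen with knowledge of the data and of $f_0$. From a converse to the representer theorem we derive two sharp constants: the smallest weight that a consistent RKDE can give to an outlier, and the largest proportion of diffuse outliers that it can remove. No positive proportion can be removed when $f_0$ is continuous. For a Gaussian in dimension three or more, every outlier asymptotically keeps its full weight.

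We also find the limit of the RKDE with Hampel's loss and the usual percentile thresholds. On clean Gaussian data it collapses to a point mass. In dimension two or more, so does the output of the iteratively re-weighted least squares algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

The kernel density estimator (KDE) gives the same weight to every observation, and so it reproduces any contamination in the sample. \citet{kim12} observed that the KDE is a sample mean in a reproducing kernel Hilbert space (RKHS), and replaced this mean by an $M$-estimator. The result, the robust kernel density estimator (RKDE), is a weighted KDE with smaller weights at outlying points. This paper asks whether the RKDE can recover the density it was designed to estimate.

Suppose that
\begin{equation}\label{eqn:contam}
X_1,\dots,X_n \stackrel{iid}{\sim} f=(1-p)f_0+pf_1 ,
\end{equation}
where the target is $f_0$. Kim and Scott ask, informally, that the contamination be outlying, diffuse and not abundant. They leave open the asymptotics of the RKDE, its efficiency-robustness trade-off, and the effect of the loss. We answer these questions as follows.
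\begin{description}
\item[(a)] A weighted KDE is an RKDE for some robust loss if and only if its weights satisfy a family of inequalities in which no loss appears.
\item[(b)] When the contamination is a vanishing fraction of the data, a consistent RKDE gives every observation weight at least $(\eta^*-o(1))/n$. The constant $\eta^*$ is an explicit functional of $f_0$ and is attained. For a Gaussian on $\reals^d$ it is $0$ if $d\le2$ and $1$ if $d\ge3$.
\item[(c)] A proportion $p$ of diffuse outliers can be removed by some loss if $p<p^*$, and by no loss if $p>p^*$. The threshold $p^*$ is also explicit. It equals $1$ for uniform densities and is at most $0$ for continuous ones.
\item[(d)] With the loss used by Kim and Scott, the RKDE either converges to a hard truncation of $f$ or collapses onto the modes of $f$. Gaussians collapse in every dimension.
\end{description}

The closest earlier work is that of \citet{vs13}, who proved for a class of losses that the RKDE converges in $L^1$ to the sampling density $f$. For strictly convex losses, \citet{vishwanath20} similarly found that its persistence diagram converges to that of $f$ as the bandwidth shrinks. These results leave open the possibility that a redescending loss, rescaled with the bandwidth as is done in practice, recovers $f_0$. To our knowledge, neither the limit for such a loss nor a bound valid for all losses was known.

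Other estimators have been analyzed under contamination. \citet{vs14} recover $f_0$ by scaling and projecting the KDE, when $p$ is known and $f_1$ is constant on the support of $f_0$ and no larger elsewhere. They also discuss discarding the points outside a level set. \citet{humbert20} use a median of KDEs, and \citet{liu19} give minimax rates. Our obstruction is of a different kind. It belongs to $M$-estimation, and it occurs in problems where $f_0$ is easy to recover (Proposition~\ref{prop:lts}).

Several of our tools come from elsewhere. Writing a robust loss as a minimum of quadratics is standard \citep{black96}. Constructing a concave function by linear programming duality follows \citet{afriat67}. The attraction of redescending location estimates to tight clusters is familiar in finite dimensions \citep{tyler05}. Our analysis of the algorithm adapts the sliding method \citep{berestycki91} and the area condition for fronts of convolution equations \citep{ermentrout93,kudekar15}.

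Section~\ref{sec:rkde} fixes notation, and Section~\ref{sec:representer} gives the converse representer theorem. The two sharp constants are obtained in Sections~\ref{sec:tradeoff} and~\ref{sec:threshold}. Section~\ref{sec:hampel} treats Hampel's loss and the algorithm, and Section~\ref{sec:conclusion} concludes. The proofs are collected in Section~\ref{sec:proofs}.

\section{Robust Kernel Density Estimation}\label{sec:rkde}

We use the radial, positive semi-definite kernels of \citet{kim12}. Thus $K(x)=\gamma(|x|^2)$ is a probability density on $\reals^d$, where $\gamma$ is completely monotone and continuous at $0$. In particular $\gamma$ is positive, decreasing and log-convex. Let $K_\sigma=\sigma^{-d}K(\cdot/\sigma)$, let $\cH$ be the RKHS of $K_\sigma(x-x')$, and put $\Phi_i=K_\sigma(\cdot-X_i)$ and $\tau^2=K_\sigma(0)$. Sample points are assumed distinct, so the $\Phi_i$ are linearly independent. An RKDE is any global minimizer $\fh$ over $\cH$ of
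\[
J(g)=\frac1n\sum_{i=1}^n\rho\bigl(\|\Phi_i-g\|_\cH\bigr).
\]
Our statements hold simultaneously for all minimizers.

We call $\rho$ a \emph{robust loss} if $\rho(r)=\ell(r^2)$, where $\ell$ is concave, nondecreasing, Lipschitz and not constant. For differentiable $\rho$ this says that $\varphi(r)=\rho'(r)/r$ is nonnegative, bounded, nonincreasing and not identically zero. The quadratic, Huber, Hampel, Tukey and Cauchy losses all qualify. Since
\begin{equation}\label{eqn:dist}
\|\Phi_i-g\|_\cH^2=\tau^2-2g(X_i)+\|g\|_\cH^2
\end{equation}
and $\tau\to\infty$ as $\sigma\to0$, the scale of these distances changes with the bandwidth. We therefore let the loss vary freely with $n$, $\sigma$ and the data.

For $v\in[0,\infty)^n$, write $\ov v$ for the average of its entries, and define
\[
g_v=\frac1n\sum_{i=1}^nv_i\Phi_i,\qquad Q(v)=\frac{\|g_v\|_\cH^2}{\ov v},\qquad Q(0)=0 .
\]
The function $Q$ is convex and positively homogeneous. A weighted KDE is a function $g_v$ with $\ov v=1$, and we call $v_i$ the \emph{relative weight} of $X_i$. The KDE is $g_\one$, where $\one=(1,\dots,1)$.

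The densities $f_0$ and $f_1$ are assumed bounded. We write $P_0,P_1,P$ for the distributions with densities $f_0,f_1,f$, and $P_n$ for the empirical distribution. Some results use the following assumptions.
\begin{itemize}
\item[(A1)] $\sigma=\sigma_n$ is deterministic, $\sigma\to0$, and $n\sigma^d/\log n\to\infty$.
\item[(A2)] $f$ is uniformly continuous, and $P(f=\lambda)=0$ for every $\lambda$.
\end{itemize}

\section{Converse Representer Theorem}\label{sec:representer}

The representer theorem of Kim and Scott says that every RKDE is a weighted KDE. We now determine which weighted KDEs occur. Call a random map $\pi$ of $\{1,\dots,n\}$ into itself \emph{balanced} if $E|\pi^{-1}(j)|=1$ for every $j$, and let $(v\circ\pi)_i=v_{\pi(i)}$.

\begin{theorem}\label{thm:representer}
Fix a sample and a bandwidth. A function is an RKDE for some robust loss if and only if it is a weighted KDE $g_v$ with
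\begin{equation}\label{eqn:exchange}
E\,Q(v\circ\pi)\le Q(v)\quad\text{for every balanced }\pi .
\end{equation}
\end{theorem}

The map $\pi$ lets one observation borrow the weight of another. A loss that allows an outlier to be rejected allows the same for every other point, and rejecting nominal points makes the remaining ones more tightly clustered in $\cH$. The following consequence makes this quantitative.

\begin{corollary}\label{cor:tail}
Every RKDE $\fh=g_v$ satisfies, for all $t>0$,
\[
\frac1n\sum_{i:\,\fh(X_i)\le t}\bigl(v_i-\min_jv_j\bigr)\le\frac{2t}{\|\fh\|_\cH^2}.
\]
\end{corollary}

Thus an RKDE that rejects even one observation can keep little weight in its own tails.

\section{The Efficiency-Robustness Trade-off}\label{sec:tradeoff}

We impose only a minimal efficiency requirement, that the estimate be close to $f_0$, and ask how strongly an outlier can then be down-weighted. Let $N_0=\|f_0\|_2^2$, and let $\widetilde P_0$ be the distribution with density $f_0^2/N_0$. Define
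\[
\Gamma=\inf_S\frac{\widetilde P_0(S)}{P_0(S)^2}\in[0,1],\qquad \eta^*=\frac{1-\Gamma}{1+\Gamma},
\]
where $S$ ranges over Borel sets with $0<P_0(S)<1$. Call $X_i$ \emph{isolated} if $g_\one(X_i)\le2\tau^2/n$, that is, if its own kernel supplies at least half of the KDE at $X_i$.

\begin{theorem}\label{thm:tradeoff}
\begin{itemize}
\item[(i)] For every $\delta>0$ there is $\eps>0$ with the following property. Take any sample with $P_n$ within Prokhorov distance $\eps$ of $P_0$, any $\sigma\le\eps$, and any robust loss. If an RKDE $\fh=g_v$ satisfies $\|\fh-f_0\|_1\le\eps$, then
\[
\min_iv_i\ge\eta^*-\delta .
\]
\item[(ii)] Assume (A1). Draw the sample from $f_0$, and replace $o(n\sigma^d)$ of its points arbitrarily. There is a deterministic sequence of robust losses for which, in probability, $\|\fh-f_0\|_1\to0$ and $v_i\to\eta^*$ uniformly over the isolated points.
\end{itemize}
\end{theorem}

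To evaluate the constant, let $q_0$ be the quantile function of $f_0(X)$ for $X\sim f_0$. Then
\begin{equation}\label{eqn:gamma}
\Gamma=\inf_{0<z<1}\frac{1}{N_0z^2}\int_0^zq_0(u)\,du .
\end{equation}
So $\eta^*=0$ if $q_0$ is concave, and $\eta^*=1$ if $q_0(z)/z\to0$ as $z\to0$. For a nondegenerate Gaussian, $f_0(X)/\|f_0\|_\infty$ has density proportional to $(\log(1/y))^{d/2-1}$ on $(0,1)$. Hence
\[
\eta^*=0\ \text{ for } d\le2,\qquad \eta^*=1\ \text{ for } d\ge3 .
\]
For a Student density with $\nu$ degrees of freedom, $q_0(z)$ is of order $z^{1+d/\nu}$, and $\eta^*=1$ in every dimension.

\begin{corollary}\label{cor:bias}
Assume (\ref{eqn:contam}) and (A1). For every $\delta>0$ there is $p_0>0$ such that, for all $p\le p_0$ and all $f_1$, almost surely
\[
\liminf_{n\to\infty}\ \inf_\rho\|\fh-f_0\|_1\ \ge\ 2(\eta^*-\delta)p-2\int\min(f_0,f_1),
\]
where the infimum is over all robust losses.
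\end{corollary}

The limiting error of the KDE is at most $2p$. So when $\eta^*=1$ and the contamination is remote, no loss improves on the KDE to first order in $p$.

\section{The Contamination Threshold}\label{sec:threshold}

We now fix $p\in(0,1)$. With $S$ ranging over the same sets as before, define
\[
p^*=\inf_S\frac{\widetilde P_0(S)-P_0(S)^2}{P_0(S)\,P_0(S^c)} .
\]
This number measures how flat $f_0$ is on its support. Indeed, for $X\sim f_0$,
\begin{equation}\label{eqn:contrast}
1-p^*=\sup_S\frac{E[f_0(X)\mid X\in S]-E[f_0(X)\mid X\notin S]}{E f_0(X)} .
\end{equation}
Note also that $p^*<0$ if and only if $\eta^*>0$.

\begin{theorem}\label{thm:threshold}
Assume (\ref{eqn:contam}) with $0<p<1$.
\begin{itemize}
\item[(i)] Let $p<p^*$ and assume (A1). There are $\beta>0$ and a deterministic sequence of truncated quadratic losses such that $\|\fh-f_0\|_1\to0$ almost surely, for every $f_1$ with $f_0f_1=0$ and $f_1\le\beta$.
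\item[(ii)] Let $p>p^*$. There is $\eps>0$, depending only on $f_0$, $p$ and $K$, with the following property. For every $f_1$ with $\int\min(f_0,f_1)\le\eps$ there is $\sigma_0>0$ such that, with probability tending to one,
\[
\|\fh-f_0\|_1\ge\eps\quad\text{for all robust losses and all }\sigma\le\sigma_0 .
\]
\item[(iii)] Let $p^*<0$, and suppose only that no multiple of $f_0$ dominates $f_1$ almost everywhere. Then almost surely $\liminf_n\|\fh-f_0\|_1>0$ for all sequences of robust losses and of bandwidths tending to zero.
\end{itemize}
\end{theorem}

A uniform density has $p^*=1$, so even a majority of diffuse outliers can be removed. On the other hand, taking small sets $S$ in the definition shows that
\begin{equation}\label{eqn:floor}
f_0\ge p^*N_0\quad\text{almost everywhere on }\{f_0>0\}.
\end{equation}
Every continuous density on $\reals^d$ therefore has $p^*\le0$. For such a density and any $p>0$, the error stays bounded away from zero however remote and diffuse the contamination is. Part (iii) applies, for example, to a Gaussian in dimension $d\ge3$ contaminated by any nonzero translate of itself.

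\section{Hampel's Loss and the Limit of KIRWLS}\label{sec:hampel}

We turn to the loss used in the experiments of \citet{kim12}. Let $\fmed$ minimize $\sum_i\|\Phi_i-g\|_\cH$. Let $a,b,c$ be the 50th, 75th and 85th percentiles of the distances $\|\Phi_i-\fmed\|_\cH$. Hampel's loss is determined by
\[
\varphi(r)=\min\Bigl\{1,\frac ar\Bigr\}\cdot\min\Bigl\{1,\frac{(c-r)_+}{c-b}\Bigr\}.
\]
Let $q$ be the quantile function of $f(X)$ for $X\sim f$, and put $M=\|f\|_\infty$ and $N=\|f\|_2^2$. Define
\[
C(z)=\frac1z\int_{1-z}^1q(u)\,du,\qquad C(0)=M,\qquad \kappa=q(0.15)+q(0.25)-N .
\]
We say that a sequence of densities \emph{collapses} if the mass it gives to each neighborhood of $\{f=M\}$ tends to one. Under (A2) this set is compact and Lebesgue-null. The $L^1$ distance from a collapsing sequence to any fixed density then tends to $2$, the largest possible value.

\begin{theorem}\label{thm:hampel}
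Assume (A1) and (A2), and suppose that $C(z)-\kappa z$ has a unique maximizer $z^*$ on $[0,1]$. The following holds almost surely for the RKDE with the above loss. If $z^*=0$, then $\fh$ collapses. If $z^*>0$, then
\[
\fh\to\frac{1}{z^*}\,f\,1_{\{f>q(1-z^*)\}}\quad\text{in }L^1 .
\]
\end{theorem}

Since $J$ is not convex, one might hope that the algorithm finds a better behaved stationary point. Kernelized iteratively re-weighted least squares (KIRWLS) starts from $f^{(1)}=\fmed$ and sets
\[
u^{(k)}_i=\varphi\bigl(\|\Phi_i-f^{(k)}\|_\cH\bigr),\qquad f^{(k+1)}=g_{u^{(k)}}\big/\,\ov{u^{(k)}} .
\]

\begin{theorem}\label{thm:kirwls}
Assume (A1) and (A2), and let $K$ be Gaussian. Suppose that, for $0<\lambda<M$, the set $\{f>\lambda\}$ is connected and $\{f<\lambda\}$ has no bounded component. Suppose also that $2q(0.25)\le N$ and that $C'<\kappa$ on $(0,1)$. For each $n$, take any limit point of $\{f^{(k)}\}_{k\ge1}$. Almost surely, these limit points collapse as $n\to\infty$.
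\end{theorem}

\begin{corollary}\label{cor:gauss}
Let $f$ be a nondegenerate Gaussian density and assume (A1). Almost surely, the RKDE with the above loss converges weakly to the point mass at the mean. If $d\ge2$ and $K$ is Gaussian, so do the limit points of KIRWLS.
\end{corollary}

The cause is visible in (\ref{eqn:dist}). Trimming the tails increases $\|g\|_\cH$, which pushes further points beyond the fixed thresholds, and these are trimmed in turn. The feedback disappears if one fixes the number of retained points, as in least trimmed squares \citep{rousseeuw84}.

\begin{proposition}\label{prop:lts}
Assume (A1), and let $P(f=\lambda)=0$ and $z=P(f>\lambda)>0$. Any minimizer of the sum of the $\lceil zn\rceil$ smallest values of $\|\Phi_i-g\|_\cH^2$ converges almost surely in $L^1$ to $f1_{\{f>\lambda\}}/z$.
\end{proposition}

If $f_0f_1=0$ and $\|pf_1\|_\infty$ is below the infimum of $(1-p)f_0$ on $\{f_0>0\}$, this limit with $z=1-p$ is exactly $f_0$, whether or not $p<p^*$.

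\section{Conclusions}\label{sec:conclusion}

At small bandwidths, the robustness available from $M$-estimation in the RKHS is governed by the shape of the nominal density, through $\eta^*$ and $p^*$. It is not enough for the contamination to be outlying, diffuse and rare. The nominal density must also be flat, and no design of the loss removes this requirement.

Our results do not exclude gains at a fixed bandwidth or from stopping KIRWLS early. The lower bounds in Theorems~\ref{thm:tradeoff} and~\ref{thm:threshold} concern global minimizers and cover every small bandwidth, including the nearest-neighbor rule of Kim and Scott. The results of Section~\ref{sec:hampel} need (A1), which that rule does not satisfy. The limit of KIRWLS outside the hypotheses of Theorem~\ref{thm:kirwls}, for instance for the univariate Gaussian, remains open.

\section{Proofs}\label{sec:proofs}

We first prove five lemmas. Lemmas~\ref{lem:swap}--\ref{lem:spike} are deterministic and give the lower bounds. Lemma~\ref{lem:kde} is used for the limit theorems, and Lemma~\ref{lem:front} for Theorem~\ref{thm:kirwls}. Lemma~\ref{lem:swap} relies on Theorem~\ref{thm:representer}, whose proof uses none of the lemmas.

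An unmarked norm is that of $\cH$, and $\Rightarrow$ denotes weak convergence of finite measures. Products of vectors are taken entrywise. Let $Y_i=g_\one(X_i)$, and let $\one_S$ be the vector with entries $1_S(X_i)$. For nonzero $u\in[0,\infty)^n$ we have
\begin{gather}
\frac1n\sum_iu_i\bigl(\|\Phi_i-g\|^2-\tau^2\bigr)=-Q(u)+\ov u\,\|g-g_u/\ov u\|^2,\label{eqn:square}\\
\|g_u\|^2\le\ov{u^2Y}.\label{eqn:amgm}
\end{gather}
The second follows from $K\ge0$ and $u_iu_j\le(u_i^2+u_j^2)/2$. Since $K\ge0$, the norm $\|g_u\|$ is also nondecreasing in each $u_i$.

\begin{lemma}\label{lem:swap}
Let $\fh=g_v$ be an RKDE and $\eta=\min_iv_i$.
\begin{itemize}
\item[(i)] $\|\fh\|\ge\|g_\one\|$.
\item[(ii)] Let $T,O$ be disjoint nonempty sets of indices. Obtain $v'$ from $v$ by replacing the entries in $O$ with the average of $v$ over $T$. Obtain $v''$ by replacing the entries in $T$ with the average over $O$. Then
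\[
|T|\,Q(v')+|O|\,Q(v'')\le(|T|+|O|)\,\|\fh\|^2 .
\]
\item[(iii)] For any set $T$, let $\mu=\frac1n\sum_{i\in T}(v_i-\eta)\delta_{X_i}$ have total mass $|\mu|$. Then
\[
|\mu|^2\|\fh\|^2\le2\int\fh\,d\mu-\|K_\sigma*\mu\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (i), apply (\ref{eqn:exchange}) to a uniformly random permutation and use Jensen's inequality.

For (ii), with probability $|T|/(|T|+|O|)$ let $\pi$ send each element of $O$ to a uniform element of $T$. Otherwise let it send each element of $T$ to a uniform element of $O$. In both cases the remaining indices are fixed. This map is balanced. Apply (\ref{eqn:exchange}), and then Jensen's inequality within each case.

For (iii), let $v_j=\eta$. We may assume that $j\notin T$ and $m=|T|\ge1$. Apply (ii) with $O=\{j\}$. Here $v'\ge v$ and $\ov{v'}=1+|\mu|/m$, so $Q(v')\ge(1-|\mu|/m)\|\fh\|^2$. Hence $Q(v'')\le(1+|\mu|)\|\fh\|^2$. Since $g_{v''}=\fh-K_\sigma*\mu$ and $\ov{v''}=1-|\mu|$, we get
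$\|\fh-K_\sigma*\mu\|^2\le(1-|\mu|^2)\|\fh\|^2$. Now expand the square.
\end{proof}

\begin{lemma}\label{lem:lsc}
If $\sigma\to0$ and $\mu_n\Rightarrow h\,dx$, then $\liminf\|K_\sigma*\mu_n\|^2\ge\|h\|_2^2$.
\end{lemma}

\begin{proof}
In terms of Fourier transforms,
\[
\|K_\sigma*\mu_n\|^2=(2\pi)^{-d}\int(\mathcal FK)(\sigma\xi)\,|\mathcal F\mu_n(\xi)|^2\,d\xi .
\]
The integrand is nonnegative and tends pointwise to $|\mathcal Fh|^2$. Apply Fatou's lemma and Plancherel's theorem.
\end{proof}

\begin{lemma}\label{lem:spike}
Let $\sigma\to0$, and let $\nu_n$ be probability measures such that $g_n=K_\sigma*\nu_n\to f_0$ in $L^1$. Put $M_0=\|f_0\|_\infty$ and $B_n=\{g_n>M_0+1\}$. Then $\nu_n\Rightarrow P_0$ and $\nu_n(B_n)\to0$. If moreover $0\le\mu_n\le\nu_n$, $\mu_n(B_n)=0$ and $\mu_n\Rightarrow h\,dx$, then
\[
\limsup\int g_n\,d\mu_n\le\int f_0h .
\]
\end{lemma}

\begin{proof}
Testing against bounded uniformly continuous functions gives $\nu_n\Rightarrow P_0$. We claim that for each $\delta\in(0,1)$ there is $C_\delta$ such that
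\begin{equation}\label{eqn:claim}
\limsup\nu_n\{g_n>\chi+\delta\}\le C_\delta\|\chi-f_0\|_1
\end{equation}
for every continuous, compactly supported $\chi$ with $0\le\chi\le M_0$.

For $|y|\le r$, the convexity, monotonicity and log-convexity of $\gamma$ give
\[
\tfrac12\bigl(K(x+y)+K(x-y)\bigr)\ge\gamma(|x|^2+r^2)\ge K(x)/\Lambda,\qquad\Lambda=\gamma(0)/\gamma(r^2).
\]
Therefore $g_n\le\Lambda\,U_{r\sigma}*g_n$, where $U_s$ is the uniform density on the ball of radius $s$. Choose $r$ so that $\Lambda\le2$ and $(\Lambda-1)M_0\le\delta/4$. For large $n$ we have $\Lambda U_{r\sigma}*\chi\le\chi+\delta/2$.

Let $e=|g_n-\chi|$ and $E=\{g_n>\chi+\delta\}$. It follows that $U_{r\sigma}*e>\delta/4$ on $E$. Hence $U_{2r\sigma}*e>2^{-d-2}\delta$ on the $r\sigma$-neighborhood $E'$ of $E$. By Markov's inequality, $E'$ has volume at most $2^{d+2}\|e\|_1/\delta$. Thus
\[
\nu_n(E)\int_{|y|<r}K\le\int_{E'}g_n\le\bigl(2^{d+2}M_0/\delta+1\bigr)\|e\|_1 ,
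\]
which proves (\ref{eqn:claim}).

Since $B_n\subset E$, letting $\chi\to f_0$ in $L^1$ gives $\nu_n(B_n)\to0$. Finally,
\[
\int g_n\,d\mu_n\le\int(\chi+\delta)\,d\mu_n+(M_0+1)\nu_n(E).
\]
Let $n\to\infty$, then $\chi\to f_0$, then $\delta\to0$, noting that $h\le f_0$ is bounded.
\end{proof}

\begin{lemma}\label{lem:kde}
Assume (A1), with the sample drawn from $f$. Fix a Borel set $S$, and fix $\lambda$ with $P(f=\lambda)=0$ and $z=P(f>\lambda)>0$. Almost surely:
\begin{itemize}
\item[(i)] $\|g_\one-K_\sigma*f\|_\infty\to0$, $\ \frac1n\sum_i|Y_i-f(X_i)|\to0$, and $\|g_\one\|^2=\ov Y\to N$;
\item[(ii)] $g_{\one_S}\to f1_S$ in $L^1$;
\item[(iii)] $\ov{tY}/\ov t\le C(\ov t)+o(1)$, uniformly over nonzero $t\in[0,1]^n$;
\item[(iv)] if $t\in[0,1]^n$, $\ov t\to z$ and $\liminf\ov{tY}\ge zC(z)$, then $g_t\to f1_{\{f>\lambda\}}$ in $L^1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first limit is \citet[Theorem~1 and Remark~2]{einmahl05}. That result applies under (A1) to bounded $f$ and to continuous kernels of the form $\gamma(|x|^2)$ with $\gamma$ of bounded variation. Next, $|K_\sigma*f-f|$ is bounded by $M$ and tends to zero in $L^1(P)$. Its sample average tends to zero almost surely by Hoeffding's inequality. The other two limits follow.

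(ii) By (i) and Scheff\'e's lemma, $g_\one\to f$ in $L^1$. Also $g_{\one_S}\,dx\Rightarrow f1_S\,dx$ and $g_{\one_S}\le g_\one$. Approximating indicators by continuous functions in $L^1(P)$ gives $\int_Ag_{\one_S}\to P(A\cap S)$ for Borel $A$. Hence
\[
\|g_{\one_S}-1_Sg_\one\|_1=\int_{S^c}g_{\one_S}+\int_S(g_\one-g_{\one_S})\to0 .
\]

(iii) For $s\ge0$ we have $\ov{tY}\le s\ov t+\ov{(Y-s)_+}$. By (i) and the Glivenko--Cantelli theorem, the last term converges to $E(f(X)-s)_+$ uniformly in $s$. Taking $s=q(1-\ov t)$ gives $\ov{tY}\le\ov t\,C(\ov t)+o(1)$. This suffices when $\ov t$ is bounded below. For small $\ov t$, use $\max_iY_i\le M+o(1)$ and the continuity of $C$ at $0$.

(iv) Let $t^*=\one_{\{f>\lambda\}}$. Then
\[
\frac1n\sum_i|t_i^*-t_i|\,|f(X_i)-\lambda|=\frac1n\sum_i(t_i^*-t_i)(f(X_i)-\lambda)\le o(1).
\]
Since $P(f=\lambda)=0$, it follows that $\|g_t-g_{t^*}\|_1\le\ov{|t-t^*|}\to0$. Apply (ii).
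\end{proof}

\begin{lemma}\label{lem:front}
Let $K$ be Gaussian, $0<A<B$, $\alpha\ge0$, and $W(s)=\min\{1,(s-A)_+/(B-A)\}$. Suppose that $G=\alpha K*W(G)$ on $\reals^d$.
\begin{itemize}
\item[(i)] If $\alpha<A+B$ and $G\le A$ on a half-space, then $G\equiv0$.
\item[(ii)] If $\alpha>A+B$ and $G\ge B$ on a half-space, then $G\equiv\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take the half-space to be $\{y_1\le0\}$, and let $k$ be the one-dimensional marginal of $K$. Define $U_0=1_{(0,\infty)}$ and $U_{j+1}=1_{(0,\infty)}W(\alpha k*U_j)$. By induction, each $U_j$ is nondecreasing, $U_{j+1}\le U_j$, and $W(G(y))\le U_j(y_1)$. The limit $U$ vanishes on $(-\infty,0)$ and satisfies $U=W(\alpha k*U)$ on $(0,\infty)$. It suffices to show that $m=U(\infty)$ is zero.

Make $U$ right-continuous at $0$, and regard $dU$ as a measure of mass $m\le1$. We have $\alpha k*U\ge A+(B-A)U$ wherever $U>0$, and hence $dU$-almost everywhere. The symmetry of $k$ gives $\int(k*U)\,dU=m^2/2$, while $\int U\,dU\ge m^2/2$. Therefore
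\[
\alpha m^2/2\ge Am+(B-A)m^2/2\ge(A+B)m^2/2,
\]
which forces $m=0$.

(ii) The function $\alpha-G$ solves the same equation with $(A,B)$ replaced by $(\alpha-B,\alpha-A)$, and (i) applies to it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:representer} and Corollary \ref{cor:tail}}

Let $\fh$ be an RKDE and $t_i=\|\Phi_i-\fh\|^2$. Let $u_i$ be the right derivative of $\ell$ at $t_i$. If $u=0$, then $J(\fh)=\sup\ell>J(\Phi_1)$, which is impossible. By concavity there are $\beta_j$ with $\ell(t)\le\beta_j+u_j(t-\tau^2)$ for all $t$, and equality at $t_j$. Given a map $\pi$, use the bound with $j=\pi(i)$ for the $i$th term of $J$, and minimize by (\ref{eqn:square}). This gives
\[
J(\fh)\le\ov{\beta\circ\pi}-Q(u\circ\pi).
\]
On the other hand, $J(\fh)=\ov\beta-Q(u)+\ov u\|\fh-g_u/\ov u\|^2$. Taking $\pi$ to be the identity shows that $\fh=g_v$ with $v=u/\ov u$, and that $J(\fh)=\ov\beta-Q(u)$. For balanced $\pi$ we have $E\,\ov{\beta\circ\pi}=\ov\beta$, and (\ref{eqn:exchange}) follows.

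Conversely, let $\ov v=1$ and assume (\ref{eqn:exchange}). Consider the linear program, with one variable for each map $\pi$,
\[
\max\Bigl\{\sum_\pi x_\pi Q(v\circ\pi):\ x\ge0,\ \sum_\pi x_\pi|\pi^{-1}(j)|=1\text{ for all }j\Bigr\}.
\]
Summing the constraints gives $\sum_\pi x_\pi=1$. So the feasible points are the laws of balanced maps, and the value is $Q(v)$. By duality there is $\beta\in\reals^n$ with $\ov\beta=Q(v)$ and $\ov{\beta\circ\pi}\ge Q(v\circ\pi)$ for every $\pi$. Put $\ell(t)=\min_j\{\beta_j+v_j(t-\tau^2)\}$. By (\ref{eqn:square}),
\[
\min_gJ(g)=\min_\pi\bigl\{\ov{\beta\circ\pi}-Q(v\circ\pi)\bigr\}=0=\ov\beta-Q(v)\ge J(g_v).
\]
Thus $g_v$ is a minimizer, and the $i$th affine function equals $\ell$ at $\|\Phi_i-g_v\|^2$. Choose $i$ with $v_i>0$. If $g_v\ne\Phi_i$, this shows that $\ell$ is not constant, so it defines a robust loss. If $g_v=\Phi_i$, use instead $\ell(t)=\min(t,s^2)$ with $0<2s<\min_{j\ne k}\|\Phi_j-\Phi_k\|$. For this loss every $\Phi_j$ is a minimizer.

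For the corollary, Lemma~\ref{lem:swap}(iii) with $T=\{i:\fh(X_i)\le t\}$ gives $|\mu|^2\|\fh\|^2\le2t|\mu|$. \qed

\subsection{Proof of Theorem \ref{thm:tradeoff} and Corollary \ref{cor:bias}}\label{ssec:tradeoff}

(i) It suffices to consider a sequence of samples and RKDEs with $P_n\Rightarrow P_0$, $\sigma\to0$, $\fh\to f_0$ in $L^1$ and $\eta_n=\min_iv_i\to\eta<1$, and to show that $\eta\ge\eta^*$.

Let $\nu_n=\frac1n\sum_iv_i\delta_{X_i}$, and let $B_n$ be as in Lemma~\ref{lem:spike}. Let $S$ be $\reals^d$ or a finite union of cubes. Let $\mu_n$ be the restriction of $\nu_n-\eta_nP_n$ to $S\setminus B_n$. Then $\mu_n\Rightarrow(1-\eta)f_01_S\,dx$. Apply Lemma~\ref{lem:swap}(iii), bounding the two terms on the right by Lemmas~\ref{lem:spike} and~\ref{lem:lsc}. For $P_0(S)>0$ this gives
\begin{equation}\label{eqn:key}
(1-\eta)^2P_0(S)^2\limsup\|\fh\|^2\le\bigl(2(1-\eta)-(1-\eta)^2\bigr)\int_Sf_0^2=(1-\eta^2)N_0\widetilde P_0(S).
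\end{equation}
Lemma~\ref{lem:lsc} also gives $\liminf\|\fh\|^2\ge N_0$. Approximating Borel sets by finite unions of cubes, we obtain $\Gamma\ge(1-\eta)/(1+\eta)$, that is, $\eta\ge\eta^*$.

We record for later use that when $\eta=0$, this argument does not need $P_n\Rightarrow P_0$.

(ii) If $\eta^*=1$, use the quadratic loss. Otherwise fix $\eta\in(\eta^*,1)$ and a small $\delta>0$. Let
\[
\ell(t)=\min\{t-s,\ \eta(t-s)\},\qquad s=\tau^2+N_0-\delta .
\]
By (\ref{eqn:square}), $\fh=g_u/Z$, where $Z=\ov u$ and the vector $u$ of slopes maximizes $Q(u)+(N_0-\delta)\ov u$ over $\{\eta,1\}^n$.

Replacing $m=o(n\sigma^d)$ points changes $Y$ by at most $2m\tau^2/n=o(1)$ in average absolute value, and changes $g_\one$ by $o(1)$ in $L^1$. So the conclusions $\ov Y\to N_0$, $g_\one\to f_0$ and $\ov{tY}\le\ov t\,C(\ov t)+o(1)$ of Lemma~\ref{lem:kde}, with $f=f_0$, remain valid. Comparing $u$ with $\one$ and multiplying by $Z$ gives
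\[
\|g_u\|^2\ge N_0-N_0(1-Z)^2-\delta(1-Z)-o(1).
\]
Let $t$ be the indicator of $\{i:u_i=\eta\}$, so that $1-Z=(1-\eta)\ov t$. By (\ref{eqn:gamma}),
\[
\ov{tY}\ge N_0-(1-\ov t)\,C(1-\ov t)-o(1)\ge\Gamma N_0\ov t^{\,2}-o(1).
\]
Hence, by (\ref{eqn:amgm}),
\[
\|g_u\|^2\le\ov Y-(1-\eta^2)\ov{tY}\le N_0-(N_0+\theta)(1-Z)^2+o(1),
\]
where $\theta=N_0\bigl(\Gamma\frac{1+\eta}{1-\eta}-1\bigr)>0$. The two bounds give $\limsup(1-Z)\le\delta/\theta$. Since $\|\fh-g_\one\|_1\le2(1-Z)$, we get $\limsup\|\fh-f_0\|_1\le2\delta/\theta$.

At an isolated point, $\fh(X_i)\le2\tau^2/(n\eta)\to0$. By (\ref{eqn:dist}) and Lemma~\ref{lem:swap}(i), $\|\Phi_i-\fh\|^2\ge\tau^2+N_0-o(1)>s$. So $v_i=\eta/Z$ at every isolated point. Now take $\eta\downarrow\eta^*$ and $\delta/\theta\to0$, sufficiently slowly with $n$.

For the corollary, assume $\delta<\eta^*$, take $\eps$ from (i), and let $p_0=\eps/2$. Eventually $\sigma\le\eps$ and $P_n$ is within $\eps$ of $P_0$. Any RKDE then either has error above $\eps\ge2p$, or satisfies $\fh\ge(\eta^*-\delta)g_\one$. In the second case, since $g_\one\to f\ge pf_1$ in $L^1$,
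\[
\tfrac12\|\fh-f_0\|_1\ge\int\bigl((\eta^*-\delta)pf_1-f_0\bigr)_+-o(1)\ge(\eta^*-\delta)p-\int\min(f_0,f_1)-o(1).
\]
\qed

\subsection{Proof of Theorem \ref{thm:threshold}}

(i) Choose $\theta\in(1-p^*,1-p)$ and $0<\beta<N_0\min\{(1-p)p^*,\,1-p-\theta\}$. By (\ref{eqn:floor}), $S_0=\{f_0>0\}$ agrees up to a null set with $\{f>\beta\}$, and $P(f=\beta)=0$. In particular $C(1-p)=(1-p)N_0$. For $z\le1-p$, (\ref{eqn:contrast}) gives
\[
C(z)\le C(1-p)+(1-p^*)N_0(1-p-z).
\]
For $z\ge1-p$,
\[
C(z)\le\frac{(1-p)^2N_0+\beta(z-1+p)}{z}\le C(1-p)-\bigl((1-p)N_0-\beta\bigr)(z-1+p).
\]
So $1-p$ is the unique maximizer of $C(z)+\theta N_0z$ on $[0,1]$.

Take $\ell(t)=\min(t,\tau^2+\theta N_0)$. By (\ref{eqn:square}), $\fh=g_u/\ov u$, where $u$ maximizes $Q(u)+\theta N_0\ov u$ over $\{0,1\}^n$. Compare with $\one_{S_0}$ using Lemma~\ref{lem:lsc}, and then use (\ref{eqn:amgm}) and Lemma~\ref{lem:kde}(iii):
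\[
C(1-p)+\theta N_0(1-p)-o(1)\le\ov{uY}/\ov u+\theta N_0\ov u\le C(\ov u)+\theta N_0\ov u+o(1).
\]
Thus $\ov u\to1-p$ and $\ov{uY}\to(1-p)C(1-p)$. Lemma~\ref{lem:kde}(iv) gives $\fh\to f_0$.

(ii) Suppose the statement fails for $\eps=1/m$, for every $m$, and consider the corresponding $f_1$. The set $\{f_1>f_0\}$ has $P_0$-measure at most $1/m$ and $P_1$-measure at least $1-1/m$. Choose a compact subset $F$ of it with $P_1(F)\ge1-2/m$, and an open $G\supset F$ with $P_0(G)\le2/m$. Choose $\sigma_0\le1/m$ so that every kernel with center in $F$ and bandwidth at most $\sigma_0$ gives $G$ mass at least $1/2$.

Let $O=\{i:X_i\in F\}$. An RKDE with $\sigma\le\sigma_0$ and error below $1/m$ satisfies
\[
\frac1n\sum_{i\in O}v_i\le2\int_G\fh\le6/m .
\]
Such an RKDE exists with probability not tending to zero. By the law of large numbers, we can therefore select one sample and one RKDE for each $m$ so that, as $m\to\infty$, we have $\sigma\to0$, $\fh\to f_0$ in $L^1$, and
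\[
\frac{|O|}n\to p,\qquad\frac1n\sum_{i\in O}v_i\to0,\qquad\frac1n\sum_{i\notin O}\delta_{X_i}\Rightarrow(1-p)P_0 .
\]
Along this sequence $\min_iv_i\to0$. So (\ref{eqn:key}) with $S=\reals^d$ gives $\limsup\|\fh\|^2\le N_0$.

Let $S$ be a finite union of cubes with $z=P_0(S)\in(0,1)$, and let $T=\{i\notin O:X_i\in S\}$. Then $|T|/n\to(1-p)z$. Since $\nu_n\Rightarrow P_0$, the average of $v$ tends to $1/(1-p)$ over $T$, and to $0$ over $O$. In the notation of Lemma~\ref{lem:swap}(ii), $\ov{v'}\to1/(1-p)$ and $\ov{v''}\to1-z$. Discarding the altered entries and using Lemma~\ref{lem:lsc},
\[
\liminf\|g_{v'}\|^2\ge N_0,\qquad\liminf\|g_{v''}\|^2\ge N_0\bigl(1-\widetilde P_0(S)\bigr).
\]
Lemma~\ref{lem:swap}(ii) now yields
\[
(1-p)^2z+p\,\frac{1-\widetilde P_0(S)}{1-z}\le(1-p)z+p .
\]
This rearranges to $\widetilde P_0(S)-z^2\ge pz(1-z)$. By approximation the same holds for Borel sets, so $p\le p^*$, a contradiction.

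(iii) For each $m$ there is a compact set $F_m$ with $P(F_m)>0$ and $P_0(F_m)\le P(F_m)/m$. Almost surely $P_n(F_m)\to P(F_m)$ for all $m$. Suppose that $\fh\to f_0$ along a subsequence. Then $\nu_n\Rightarrow P_0$, so
\[
\limsup\min_iv_i\le\limsup\frac{\nu_n(F_m)}{P_n(F_m)}\le\frac1m
\]
for every $m$. The case $\eta=0$ in Section~\ref{ssec:tradeoff} gives $\Gamma=1$, which contradicts $p^*<0$. \qed

\subsection{Proof of Theorem \ref{thm:hampel}}\label{ssec:hampel}

Fix a realization on which $P_n\Rightarrow P$ and Lemma~\ref{lem:kde} holds. By (A2), $g_\one\to f$ uniformly, and $q$ increases continuously and strictly from $0$ to $M$.

\emph{The median.} The function $g=\fmed$ lies in the convex hull of the $\Phi_i$. So $g\ge0$ and $d_i=\|\Phi_i-g\|\le2\tau$. By (\ref{eqn:dist}),
\[
d_i-\tau=\frac{\|g\|^2-2g(X_i)}{d_i+\tau}\ge\frac{\|g\|^2}{3\tau}-\frac{2g(X_i)}\tau .
\]
Comparison with the zero function shows that the $d_i$ average at most $\tau$. Hence $\|g\|^2\le6\langle g,g_\one\rangle$, so $\|g\|=O(1)$ and $d_i=\tau+O(1)$ uniformly. The relative weights of the median are proportional to $1/d_i$, and so tend uniformly to $1$. Consequently $\fmed\to f$ uniformly, $\|\fmed\|^2\to N$, and
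\[
\tau^2-d_i^2=2f(X_i)-N+o(1)\quad\text{uniformly in }i .
\]

\emph{The loss.} Put
\[
x_c=2q(0.15)-N,\qquad x_b=2q(0.25)-N,\qquad D=(x_b-x_c)/2,
\]
so that $\kappa=x_c+D$. We have shown that $\tau^2-c^2\to x_c$, $\tau^2-b^2\to x_b$ and $\tau^2-a^2=O(1)$. Let $\omega_n(x)=\varphi(\sqrt{\tau^2-x})$, extended by $1$ for $x>\tau^2$. Then $\omega_n$ converges uniformly to
\[
\omega(x)=\min\{1,(x-x_c)_+/(2D)\},
\]
and equals $\omega$ outside a fixed bounded interval. So $L_n(x)=\int_{-\infty}^x\omega_n$ satisfies, uniformly in $x$,
\[
L_n(x)=\max_{0\le u\le1}\{u(x-x_c)-Du^2\}+o(1),
\]
and $u=\omega_n(x)$ attains the maximum up to $o(1)$. Define
\[
s_g(x)=2g(x)-\|g\|^2,\qquad\cL(g)=\frac1n\sum_iL_n(s_g(X_i))=2\bigl(\rho(\infty)-J(g)\bigr),
\]
and let $F(u)=Q(u)-x_c\ov u-D\,\ov{u^2}$. By (\ref{eqn:square}), uniformly over nonzero $u\in[0,1]^n$,
\begin{equation}\label{eqn:dual}
\cL(g_u/\ov u)\ge F(u)-o(1).
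\end{equation}

\emph{Stationary points.} Call $g$ \emph{admissible} if $J(g)\le J(\fmed)$ and $g=g_u/\ov u$, where $u_i=\varphi(\|\Phi_i-g\|)$. The first condition ensures $u\ne0$. Every RKDE is admissible. For admissible $g$, equality holds in (\ref{eqn:dual}) up to $o(1)$.

Write $Z=\ov u$, $Z'=\ov{u^2}\in[Z^2,Z]$ and $H=\ov{u^2Y}$. Since $\cL(\fmed)=\cL(g_\one)+o(1)$, (\ref{eqn:dual}) gives $F(u)\ge F(Z\one)-o(1)$. Using $Z'\ge Z^2$, we obtain
\begin{equation}\label{eqn:norm}
Z\bigl(\|g\|^2-N\bigr)\ge-o(1).
\end{equation}
By (\ref{eqn:amgm}), $Q(u)\le H/Z$ and $H/(ZZ')\ge\|g\|^2$. Therefore
\begin{align}
F(u)&\le\frac H{Z'}-\kappa Z'-(Z-Z')\Bigl(\frac H{ZZ'}+x_c\Bigr)\nonumber\\
&\le\frac H{Z'}-\kappa Z'-2q(0.15)(Z-Z')+o(1),\label{eqn:upper}
\end{align}
where the second line uses (\ref{eqn:norm}).

\emph{The limit.} We prove the conclusion for any admissible sequence with
\begin{equation}\label{eqn:nearopt}
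\liminf\cL(g)\ge C(z^*)-\kappa z^* .
\end{equation}
The RKDE satisfies this. To see it, apply (\ref{eqn:dual}) and Lemma~\ref{lem:lsc} to $u=\one_{\{f>q(1-z)\}}$ for $0<z<1$, and use the continuity of $C$.

By Lemma~\ref{lem:kde}(iii), $H/Z'\le C(Z')+o(1)$. So (\ref{eqn:upper}) and (\ref{eqn:nearopt}) force
\[
Z'\to z^*,\qquad Z-Z'\to0,\qquad H/Z'\to C(z^*).
\]
If $z^*>0$, apply Lemma~\ref{lem:kde}(iv) to $t=u^2$, and note that $\|g_u-g_{u^2}\|_1=Z-Z'$. If $z^*=0$, then $Z\to0$, so $Q(u)=F(u)+o(1)\ge M-o(1)$. But
\[
Q(u)\le\ov{uY}/Z=\int fg+o(1),
\]
because $g_\one$ and $K_\sigma*f$ are uniformly close. Thus $\int(M-f)g\to0$. Since $M-f$ is bounded away from zero outside any neighborhood of $\{f=M\}$, the sequence collapses. \qed

\subsection{Proof of Theorem \ref{thm:kirwls}}

We keep the realization and notation of Section~\ref{ssec:hampel}. The hypotheses give $z^*=0$ and $\kappa<x_b\le0$. By \citet[Theorem~3 of the arXiv version]{kim12}, $J(f^{(k)})$ is nonincreasing in $k$ and every limit point $g$ is stationary. So $g$ is admissible, and it suffices to prove (\ref{eqn:nearopt}).

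Suppose instead that $\cL(g)\le M-\delta$ along a subsequence, for some $\delta>0$. Since $F(u)\ge Q(u)-\kappa\ov u\ge Q(u)$, (\ref{eqn:dual}) gives
\begin{equation}\label{eqn:gap}
Q(u^{(k)})\le M-\delta+o(1)\quad\text{uniformly in }k .
\end{equation}

\emph{Rescaling.} For any sequence $x_n\to x$, let $m_n=(n\sigma^d)^{-1}\sum_i\delta_{(X_i-x_n)/\sigma}$. The functions $K*m_n=g_\one(x_n+\sigma\,\cdot)$ are uniformly bounded and tend to $f(x)$. So the $m_n$ give uniformly bounded mass to all unit balls, and every vague limit $m$ satisfies $K*m\equiv f(x)$. Since the Fourier transform of $K$ has no zeros,
\begin{equation}\label{eqn:vague}
m_n\to f(x)\,dy\quad\text{vaguely}.
\end{equation}
The bound on unit balls controls the Gaussian tails in the limits below.

\emph{A ball that is never trimmed.} Choose a closed ball $B_0$ on which $f>\max\{M-\delta/2,\,q(0.25)\}$. If $x_n\in B_0$, then along a subsequence the sets $(B_0-x_n)/\sigma$ eventually contain each compact subset of an open half-space with $0$ on its boundary. So (\ref{eqn:vague}) gives $g_{\one_{B_0}}\ge f/2-o(1)$ uniformly on $B_0$.

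For large $n$ we have $s_{f^{(1)}}\ge x_b$ on $B_0$. Suppose that $s_{f^{(k)}}\ge x_b$ on $B_0$. Then $u_i^{(k)}\ge1-\|\omega_n-\omega\|_\infty$ for $X_i\in B_0$, and (\ref{eqn:gap}) gives
\[
s_{f^{(k+1)}}=\frac{2g_{u^{(k)}}-Q(u^{(k)})}{\ov{u^{(k)}}}\ge\frac\delta3\ge x_b+\frac\delta3\quad\text{on }B_0 .
\]
The required size of $n$ does not depend on $k$. By induction and passage to the limit, $s_g\ge x_b+\delta/3$ on $B_0$.

\emph{The limiting equation.} Let $u_i=\varphi(\|\Phi_i-g\|)$. By the last step, $\liminf\ov u\ge P(B_0)>0$. Pass to a subsequence with $\ov u\to z>0$ and $\|g\|^2=Q(u)/\ov u\to R$. By (\ref{eqn:norm}), $R\ge N$. Put
\[
A=\frac{x_c+R}2>0,\qquad B=\frac{x_b+R}2,\qquad\lambda=z(A+B)=\kappa z+\lim Q(u).
\]
Then $0<\lambda\le M-\delta$, so $B_0\subset\{f>\lambda\}$. Also $g>B$ on $B_0$ for large $n$.

With $W$ as in Lemma~\ref{lem:front}, $u_i=W(g(X_i))+o(1)$ uniformly. For $x_n\to x$, the functions $g(x_n+\sigma\,\cdot)$ are uniformly bounded and uniformly Lipschitz. By (\ref{eqn:vague}), a subsequence converges locally uniformly to a solution of
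\begin{equation}\label{eqn:blowup}
G=\alpha K*W(G),\qquad\alpha=f(x)/z .
\end{equation}

\emph{Sliding.} Let $f(x_0)<\lambda$. The component of $\{f<\lambda\}$ containing $x_0$ is unbounded, and $f$ vanishes at infinity. So a path in this component leads to $x_0$ from a point where $f<zA/2$. Slide along it a closed ball of fixed radius, small enough that the ball starts in $\{f<zA/2\}$ and stays in $\{f<\lambda\}$. For large $n$, $g\le g_\one/\ov u<A$ on the initial ball.

We claim that, for large $n$, $g<A$ on all the balls. Otherwise, for infinitely many $n$, there is a first ball containing a point $x_n$ with $g(x_n)=A$, and $g\le A$ on that ball. Rescaling at $x_n$ produces a solution of (\ref{eqn:blowup}) with $\alpha<A+B$, $G\le A$ on a half-space, and $G(0)=A>0$. This contradicts Lemma~\ref{lem:front}(i).

If instead $f(x_0)>\lambda$, slide a ball from inside $B_0$ to $x_0$ within the connected set $\{f>\lambda\}$. A first contact with the level $B$ would produce a solution with $\alpha>A+B$, $G\ge B$ on a half-space, and $G(0)=B<\alpha$. This contradicts Lemma~\ref{lem:front}(ii). So $g>B$ near $x_0$ for large $n$.

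\emph{Conclusion.} Every point of $\{f\ne\lambda\}$ thus has a neighborhood on which $u_i-1_{\{f>\lambda\}}(X_i)\to0$ uniformly. Since $P(f=\lambda)=0$, we get $\frac1n\sum_iu_i\delta_{X_i}\Rightarrow f1_{\{f>\lambda\}}\,dx$. Hence $z=P(f>\lambda)\in(0,1)$. By Lemma~\ref{lem:lsc}, (\ref{eqn:amgm}) and Lemma~\ref{lem:kde}(iii), $Q(u)\to C(z)$. The definition of $\lambda$ now reads $q(1-z)=\kappa z+C(z)$. Since $zC'(z)=q(1-z)-C(z)$, this says $C'(z)=\kappa$, contrary to hypothesis. \qed

\subsection{Proof of Corollary \ref{cor:gauss} and Proposition \ref{prop:lts}}

For a univariate Gaussian, $q(0.15)>0.35M$, $q(0.25)>0.51M$ and $N=M/\sqrt2$. So $\kappa>0$, and $z^*=0$ because $C$ is decreasing.

For $d\ge2$, the density of $f(X)$ is nonincreasing, so $q$ is convex with $q(0)=0$. Hence $2q(0.25)\le q(0.5)\le\int_0^1q=N$. Since $q'$ is nondecreasing,
\[
-z^2C'(z)=\int_{1-z}^1(1-u)q'(u)\,du\ge z^2\int_0^1(1-u)q'(u)\,du=z^2N .
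\]
Thus $C'\le-N<\kappa$. The level sets are ellipsoids, so Theorems~\ref{thm:hampel} and~\ref{thm:kirwls} apply.

For the proposition, (\ref{eqn:square}) shows that a minimizer is $g_u/\ov u$, where $u$ maximizes $Q$ among binary vectors with $\lceil zn\rceil$ ones. Changing $o(n)$ entries of $\one_{\{f>\lambda\}}$ gives such a vector, so $\liminf Q(u)\ge C(z)$ by Lemma~\ref{lem:lsc}. Now apply (\ref{eqn:amgm}) and Lemma~\ref{lem:kde}(iv). \qed

\end{document}
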